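\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Prop}[Thm]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\TV}{\mathrm{TV}}

\title{Exact Bound and Optimal Algorithm for the Path of Solutions to Fused Lasso Problems with Piecewise Linear Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the fused lasso on a sequence of $n$ variables, with convex piecewise linear losses that have $q$ breakpoints in total. Lu (2020) showed that the solution changes $O(nq)$ times as the regularization coefficient $\lambda$ grows, and computed the path of solutions in weakly polynomial time $\tilde O(nq)$.

We compute the path, for all real $\lambda\ge0$, in strongly polynomial time $O(q\log n)$. The output is a data structure that returns any variable at any $\lambda$ in $O(\log q)$ time. The values of $\lambda$ at which neighbors fuse are found in $O(q\log(2+n^2/q))$ time. This is optimal for $q\le n^2$ and linear in the input size for larger $q$. We also show that the worst-case number of changes of the solution is exactly $(n-1)q-\binom n2$. For quantile losses the number of changes is only $O(n\log n)$.

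For general convex losses and a given accuracy, we reduce both the number of changes and the running time by a factor of $n$, and we find the fusing values in polynomial rather than pseudo-polynomial time.
\end{abstract}

\section{Introduction}

The subject of this paper is the dependence on $\lambda\ge0$ of the solution to
\begin{equation}\label{eq:FL}
(\text{FL})\qquad \min_x\ \Phi_\lambda(x)=\sum_{i=1}^n f_i(x_i)+\lambda\sum_{j=1}^{n-1}|x_{j+1}-x_j|
\quad\text{s.t. }\ell_i\le x_i\le u_i .
\end{equation}
Here $n\ge2$, $\ell_i<u_i$, and each $f_i$ is convex and continuous. We write $\TV(x)$ for the second sum.

Following Lu \cite{Lu20}, the central case is called PL-FL. It has no box constraints, and each $f_i$ is convex piecewise linear, with negative first slope and positive last slope. The function $f_i$ is given by the sorted array of its $q_i\ge1$ breakpoints and by its slopes. We put $q=\sum_iq_i$.

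The objective satisfies $\Phi_\lambda(x\wedge x')+\Phi_\lambda(x\vee x')\le\Phi_\lambda(x)+\Phi_\lambda(x')$, where $\wedge$ and $\vee$ denote coordinatewise minimum and maximum. Its compact set of minimizers therefore has a least element $x^*(\lambda)$. The map $\lambda\mapsto x^*(\lambda)$ is the \emph{path of solutions}. A \emph{$\lambda$-breakpoint} is a value $\lambda>0$ at which the path is not locally constant. A \emph{run} of a vector is a maximal interval of indices on which it is constant. The \emph{fusing value} of edge $j$ is
\[
\lambda_j=\inf\{\lambda\ge0:\ x^*_j(\lambda)=x^*_{j+1}(\lambda)\}.
\]

Lu \cite{Lu20} bounds the number of $\lambda$-breakpoints of PL-FL by $qn+n-1$. The algorithm there handles integer $\lambda$ and takes $O(nq(\log n\log\lambda_{\max}+\log q))$ time, where $\lambda_{\max}$ is a value at which all variables are fused. It outputs the fusing values, together with search trees from which the value of a run is read in $O(\log q)$ time. Our main result supports the same queries, removes the factor $n$ from the running time, and determines the worst-case count exactly. Time means the number of arithmetic operations ($+,-,\times,\div$), comparisons and memory accesses.

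\begin{Thm}\label{thm:main}
The following hold for PL-FL.
\begin{enumerate}
\item[(a)] In $O(q\log n)$ time and space one can build a representation of the path that, given $i$ and a real $\lambda\ge0$, returns $x_i^*(\lambda)$ and the run containing $i$ in $O(\log q)$ time.
\item[(b)] All fusing values can be computed in $O(q\log(2+n^2/q))$ time. For $6\le n\le q\le n^2$, every deterministic algorithm that uses arithmetic operations and comparisons needs $\Omega(q\log(2+n^2/q))$ comparisons for this task in the worst case.
\item[(c)] For all $q\ge n\ge2$, the largest possible number of $\lambda$-breakpoints is exactly $(n-1)q-\binom n2$. A single variable can change this many times.
\end{enumerate}
\end{Thm}

By (c), an algorithm that writes down every change needs $\Omega(nq)$ time in the worst case. The representation in (a) is thus necessarily implicit.

For FL, call a path \emph{$\epsilon$-accurate} if at every $\lambda$ it is within $\epsilon$ of an optimal solution in the maximum norm. Let $U=\max_i(u_i-\ell_i)$ and $N=\lceil U/\epsilon\rceil$. The bounds in \cite{Lu20} are $O(n^2N)$ for the number of $\lambda$-breakpoints and $\tilde O(n^2N)$ for the time. Below, evaluating $f_i$ and rounding a box end to $\epsilon\Z$ have unit cost.

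\begin{Thm}\label{thm:FL}
FL has a piecewise constant $\epsilon$-accurate path with the following properties.
\begin{enumerate}
\item[(a)] It has $O(nN)$ $\lambda$-breakpoints. For $\epsilon\le U/8$, there are instances on which every piecewise constant $\epsilon$-accurate path has $\Omega(nN)$ of them.
\item[(b)] A representation with query time $O(\log(nN))$ can be built in $O(nN\log n)$ time. Alternatively, its fusing values and a representation of size $O(n)$ with query time $O(n\log(nN))$ can be computed in $O(n^2\log(nN))$ time.
\end{enumerate}
\end{Thm}

\subsection{Applications of PL-FL}

Two models motivate PL-FL in \cite{Lu20}, and both have $q=n$. Eilers and de Menezes \cite{EdM05} smooth array-CGH data with the quantile loss $f_i(x)=\max\{\tau(x-a_i),(\tau-1)(x-a_i)\}$, $0<\tau<1$. Storath, Weinmann and Unser \cite{SWU16} denoise signals with $f_i(x)=w_i|x-a_i|$. For both, Theorem~\ref{thm:main} lowers the time for the whole path from $\tilde O(n^2)$ to $O(n\log n)$. Their paths differ in length. The weighted model can have $\binom n2$ $\lambda$-breakpoints, whereas the quantile model has $O(n\log n)$ (Proposition~\ref{prop:quantile}).

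\subsection{Existing path-of-solution algorithms}

For quadratic losses, Friedman et al.\ \cite{FHHT07} prove that fused variables never separate. Hoefling \cite{H10} uses this to compute the path in $O(n\log n)$ time by merging neighboring groups in order of their meeting times. Tibshirani and Taylor \cite{TT11} follow the dual path instead. Monotonicity of jump sizes in one-dimensional total variation denoising is studied by Cristoferi et al.\ \cite{CFFI25}. With unequal edge weights, groups can separate, and Bento et al.\ \cite{BFR18} show that the quadratic path then has $\Theta(n^2)$ segments in the worst case.

For non-quadratic losses, the closest works are \cite{Lu20}, which extends the fusing property to convex losses, and the later paper of Nitayanont, Lu and Hochbaum \cite{NLH24}. The latter gives a minimum cut path algorithm and bounds the number of different solutions by $n^2q$. For a \emph{single} $\lambda$, Hochbaum and Lu \cite{HL17} solve PL-FL in $O(q\log n)$ time, and Kolmogorov et al.\ \cite{KPR16} obtain $O(n\log\log n)$ when every $q_i$ is bounded.

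Our algorithm keeps Hoefling's outer loop. The difficulty is that the groups may change value $\Omega(nq)$ times in total, so their meeting times must be found without following them. We show that the place where two groups meet minimizes a weighted sum of their two losses, and that this sum does not depend on $\lambda$. We locate the minimizer with a weighted version of the range median structure of Gfeller and Sanders \cite{GS09}. Ties are removed by the exact regularization of Mangasarian and Meyer \cite{MM79}.

\subsection{Overview}

Section~\ref{sec:fusing} describes the path as a merging process. Section~\ref{sec:count} counts the different solutions and proves Theorems~\ref{thm:main}(c) and~\ref{thm:FL}(a). Section~\ref{sec:alg} gives the algorithms and the lower bound on time. Section~\ref{sec:concl} concludes.

\section{Characterizing the fusing $\lambda$ values}\label{sec:fusing}

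In this section there are no box constraints. We write $(l,r]=\{l+1,\dots,r\}$, and $f_G=\sum_{i\in G}f_i$ for an interval $G$.

For numbers $z_0,\dots,z_n$ with $z_0=z_n=0$, summation by parts gives
\[
\Phi_\lambda(x)=\sum_{i=1}^n\bigl[f_i(x_i)-(z_i-z_{i-1})x_i\bigr]
+\sum_{j=1}^{n-1}\bigl[\lambda|x_{j+1}-x_j|-z_j(x_{j+1}-x_j)\bigr].
\]
Call $z$ a \emph{certificate} for $x$ if $x$ minimizes every bracket, that is, if
\begin{equation}\label{eq:cert}
z_i-z_{i-1}\in\partial f_i(x_i),\qquad |z_j|\le\lambda,\qquad z_j(x_{j+1}-x_j)=\lambda|x_{j+1}-x_j|
\end{equation}
for all $i$ and $j$. Then $x$ is optimal, and the same $z$ is a certificate for every optimal solution.

\subsection{Strongly convex losses}

Suppose first that the losses are strongly convex functions $h_i:\R\to\R$, not necessarily differentiable. Let $\phi_G(s)$ be the unique $x$ with $s\in\partial h_G(x)$. The function $\phi_G$ is continuous, nondecreasing and onto $\R$.

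Set $\sigma_0=\sigma_n=0$. For $0<j<n$, set $\sigma_j=1$ if $\phi_{\{j\}}(0)\le\phi_{\{j+1\}}(0)$, and $\sigma_j=-1$ otherwise. For $G=(l,r]$ define
\[
c_G=\sigma_r-\sigma_l,\qquad y_G(\lambda)=\phi_G(c_G\lambda).
\]
Adjacent intervals $G=(l,j]$ and $H=(j,r]$ satisfy
\begin{equation}\label{eq:signs}
\sigma_jc_G\ \ge\ 0\ \ge\ \sigma_jc_H .
\end{equation}
Hence their \emph{gap} $\sigma_j(y_H(\lambda)-y_G(\lambda))$ is continuous and nonincreasing. It tends to $-\infty$ unless $c_G=c_H=0$.

The \emph{merging process} maintains a time $t$ and a partition of $(0,n]$ into intervals, called \emph{blocks}, whose gaps at time $t$ are nonnegative. It starts with singletons at $t=0$. The \emph{meeting time} of two adjacent blocks is the least $\lambda\ge t$ at which their gap is zero, or $+\infty$ if there is none. A step advances $t$ to the smallest meeting time and merges one pair that attains it.

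If $G$ and $H$ merge at time $t$ with common value $m$, then
$c_{G\cup H}t=c_Gt+c_Ht\in\partial h_{G\cup H}(m)$. So $y_{G\cup H}(t)=m$, and all gaps stay nonnegative. While two or more blocks remain, the first has $c_G\ne0$, so some meeting time is finite. The process thus performs $n-1$ merges. Let $t_j$ be the time of the merge across edge $j$. A block is \emph{alive} from its creation time, inclusive, to the time it is merged, exclusive.

\begin{Lem}\label{lem:process}
For every $\lambda\ge0$, the unique optimal solution is given by $x_i(\lambda)=y_G(\lambda)$, where $G\ni i$ is alive at $\lambda$. It is continuous in $\lambda$, and its runs are the alive blocks. The quantity $\sigma_j(x_{j+1}(\lambda)-x_j(\lambda))$ is nonnegative and nonincreasing, and it vanishes exactly for $\lambda\ge t_j$.
\end{Lem}

\begin{proof}
Say that $G=(l,r]$ is \emph{certified} at $t$ if there are $g_i\in\partial h_i(y_G(t))$, $i\in G$, with sum $c_Gt$, such that
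\[
z_j=\sigma_lt+\sum_{l<i\le j}g_i\ \in\ [-t,t]\qquad(l\le j\le r).
\]
Singletons are certified at $0$. If two blocks are certified when they merge, concatenating their subgradients certifies the union.

We claim that a block certified at $t$ is certified at every $\lambda>t$. If $c_G=0$, take $g'_i=g_i$. If $c_G>0$, there are $g_i'\in\partial h_i(y_G(\lambda))$ with sum $c_G\lambda$ and $g_i'\ge g_i$. Indeed, if $y_G(\lambda)>y_G(t)$, any subgradients with this sum will do. If $y_G(\lambda)=y_G(t)$, raise the $g_i$ within their subdifferentials until the sum is $c_G\lambda$. If $c_G<0$, choose $g_i'\le g_i$ in the same way.

Let $z'$ be formed from $g'$ and $\lambda$. In all three cases, $z'_j-z_j$ is monotone in $j$, with end values $\sigma_l(\lambda-t)$ and $\sigma_r(\lambda-t)$. Thus $|z_j'|\le t+(\lambda-t)=\lambda$, which proves the claim.

So all blocks alive at $\lambda$ are certified at $\lambda$. Their sequences $z$ agree at each block boundary $j$, where $z_j=\sigma_j\lambda$. Since the gaps are nonnegative, \eqref{eq:cert} holds. Merges do not change values, which gives continuity and the monotonicity statement. Finally, once all merges at times at most $\lambda$ are done, no remaining gap is zero at $\lambda$.
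\end{proof}

The next lemma is what allows the algorithm to skip everything that happens between merges.

\begin{Lem}\label{lem:meet}
Let $G,H$ be adjacent blocks at time $t$, with $(c_G,c_H)\ne(0,0)$. Their common value at their meeting time is the unique minimizer $m$ of
\[
|c_H|\,h_G+|c_G|\,h_H .
\]
Their meeting time is the least $\lambda\ge t$ with $c_G\lambda\in\partial h_G(m)$ and $c_H\lambda\in\partial h_H(m)$.
\end{Lem}

\begin{proof}
Suppose $y_G(\lambda)=y_H(\lambda)=v$. Then $(|c_H|c_G+|c_G|c_H)\lambda$ is a subgradient at $v$ of the displayed function. It is zero by \eqref{eq:signs}, so $v=m$. The two inclusions say precisely that $y_G(\lambda)=y_H(\lambda)=m$.
\end{proof}

\subsection{Piecewise linear losses}

Translate PL-FL so that all breakpoints are nonnegative. Then every optimal solution is nonnegative, since raising negative coordinates to $0$ lowers the loss and does not raise $\TV$. The following is a special case of \cite{MM79}.

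\begin{Lem}\label{lem:exact}
Let $\Psi:\R^d\to\R$ be a maximum of finitely many affine functions, with a least minimizer $\bar x\ge0$. Then $\bar x$ minimizes $\Psi(x)+\frac\eta2\|x\|_2^2$ for all sufficiently small $\eta>0$.
\end{Lem}

\begin{proof}
Let $g_1,\dots,g_k$ be the gradients of the affine functions active at $\bar x$. If $\langle g_s,w\rangle\le0$ for all $s$, then a short step from $\bar x$ in direction $w$ gives a minimizer. Hence $w\ge0$ and $\langle-\bar x,w\rangle\le0$. By Farkas' lemma, $-\bar x$ is a nonnegative combination of the $g_s$. Their convex hull $\partial\Psi(\bar x)$ contains $0$, so it contains $-\eta\bar x$ for small $\eta$.
\end{proof}

From now on $h_i(x)=f_i(x)+\frac\eta2x^2$, and $x^\eta(\lambda)$ is the path for these losses. By Lemma~\ref{lem:exact},
\begin{equation}\label{eq:exact}
\text{for each fixed }\lambda\ge0,\quad x^\eta(\lambda)=x^*(\lambda)\ \text{ for all sufficiently small }\eta>0 .
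\end{equation}
In particular, for small $\eta$ the signs $\sigma_j$ are determined by $x^*(0)$, so the numbers $c_G$ do not depend on $\eta$.

\begin{Cor}\label{cor:structure}
In PL-FL, $\sigma_j(x^*_{j+1}(\lambda)-x^*_j(\lambda))$ is nonnegative and nonincreasing in $\lambda$. The value of a run $G$ of $x^*(\lambda)$ is the least minimizer of $f_G(v)-c_G\lambda v$, and so it is a breakpoint of $f_G$.
\end{Cor}

\begin{proof}
For the first claim, apply \eqref{eq:exact} at two values of $\lambda$ and use Lemma~\ref{lem:process}. For the second, vary the common value $v$ of $G$ slightly. The objective then equals $f_G(v)-c_G\lambda v$ plus a constant. The claim follows from convexity, because $x^*(\lambda)$ is the least optimal solution.
\end{proof}

Each variable is therefore monotone between consecutive fusing values. This sharpens the quasi-convexity shown in \cite{Lu20}.

\section{Bounding the number of different solutions}\label{sec:count}

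\subsection{PL-FL}\label{sec:countPL}

The optimal value $V(\lambda)$ is that of a parametric linear program, so it is concave with finitely many linear pieces. Let $x$ be optimal at an interior point of a piece. On that piece $\Phi_\lambda(x)-V(\lambda)$ is affine and nonnegative, and it has an interior zero, so it vanishes. Hence the optimal set is constant in the interior of each piece, and $\TV(x)$ is the slope of the piece. The $\lambda$-breakpoints are thus the kinks of $V$, and every choice of optimal solutions must change at each of them.

\begin{Lem}\label{lem:upper}
PL-FL has at most $(n-1)q-\binom n2$ $\lambda$-breakpoints.
\end{Lem}

\begin{proof}
Let there be $K$ of them. Choose $\mu_0<\dots<\mu_K$, one in the interior of each piece of $V$. By Lemma~\ref{lem:exact} we can fix $\eta$ so small that:
\begin{enumerate}
\item[(i)] $x^\eta(\mu_k)=x^*(\mu_k)$ for all $k$;
\item[(ii)] for all adjacent intervals $G,H$ and all $\alpha,\alpha'\in\{0,1,2\}$, not both zero, the minimizer of $\alpha h_G+\alpha'h_H$ is the least minimizer of $\alpha f_G+\alpha'f_H$, and hence a breakpoint of $f_{G\cup H}$.
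\end{enumerate}
Run the merging process. A \emph{departure} is a pair $(G,v)$, with $v$ a breakpoint of $f_G$, such that $G$ is alive at some time $s$ with $y_G(s)=v$ and $y_G(\lambda)\ne v$ for all $\lambda>s$. The pair determines $s$, and it requires $c_G\ne0$.

For $1\le k\le K$, let $s$ be the largest number such that $x^\eta$ is constant on $[\mu_{k-1},s]$. Then $s<\mu_k$. The blocks alive at $s$ stay alive slightly beyond $s$. So for one of them, $G$, the function $y_G$ is not constant on any interval $[s,s']$ with $s'>s$. Being monotone, it never returns to $v=y_G(s)$. Since $G$ is a run of $x^\eta(s)=x^*(\mu_{k-1})$, Corollary~\ref{cor:structure} shows that $v$ is a breakpoint of $f_G$. Thus each $[\mu_{k-1},\mu_k)$ contains the time of a departure, and there are at least $K$ departures.

Now let $G$ and $H$ merge into $B$ at value $m$, and suppose that one of them has a departure. By Lemma~\ref{lem:meet} and (ii), $m$ is a breakpoint of $f_B$. By \eqref{eq:signs}, one of the two blocks departs only from values strictly below $m$, and the other only from values strictly above $m$. So $G$ and $H$ together have at most $\sum_{i\in B}q_i-1$ departures.

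The block created by the $k$th merge has at most $k+1$ elements, and every index outside it has at least one breakpoint. Hence $\sum_{i\in B}q_i-1\le q-n+k$ for this block. The final block has $c_G=0$ and no departures. Therefore
\[
K\le\sum_{k=1}^{n-1}(q-n+k)=(n-1)q-\binom n2 .\qedhere
\]
\end{proof}

In the matching example, a growing block swings back and forth across all of its breakpoints. Alternating data of exponentially growing scale are also used in \cite{BFR18}, there with quadratic losses and unequal edge weights.

\begin{Lem}\label{lem:lower}
For all $q\ge n\ge2$ there is an instance in which $x_1^*$ changes $(n-1)q-\binom n2$ times.
\end{Lem}

\begin{proof}
Put $p=q-n+1$, $a_i=(-1)^ii$, $W_0=0$, and $W_k=4^{k-1}p$ for $k\ge1$. Let $f_1$ have slopes $-p,1,2,\dots,p$ and $p$ breakpoints in $[-1,1]$, the least being $a_1=-1$. Let
\[
f_i(x)=3W_{i-1}|x-a_i|\qquad(2\le i\le n).
\]
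Then $F_k=f_1+\dots+f_k$ has $p+k-1$ breakpoints, all in $[-k,k]$, and its extreme slopes are $\pm W_k$.

Fix $k<n$ and put $s=(-1)^{k+1}$. Traverse the real line in direction $s$. The quantity $sF_k'$ equals $-W_k$ up to the first breakpoint, which is $a_k$. It then takes $p+k-1$ increasing values in $(W_{k-1},W_k]$. For $k=1$ this holds by definition. For $k\ge2$ these values are $3W_{k-1}+sF_{k-1}'\ge2W_{k-1}$. So for each breakpoint $v$ of $F_k$ there is a $\lambda\in(W_{k-1},W_k)$ with $s\lambda$ in the interior of $\partial F_k(v)$.

We claim that at this $\lambda$ the only optimal solution is
\[
(v,\dots,v,a_{k+1},\dots,a_n).
\]
Choose $g_i\in\partial f_i(v)$ for $i\le k$ with sum $s\lambda$. Set $z_j=g_1+\dots+g_j$ for $j\le k$, and $z_j=(-1)^{j+1}\lambda$ for $k\le j<n$. Then
\[
|z_j|\le W_j<\lambda\quad(j<k),\qquad |z_i-z_{i-1}|\le2\lambda<3W_{i-1}\quad(i>k),
\]
so $z$ is a certificate. By these strict inequalities and \eqref{eq:cert}, every optimal $x$ has $x_1=\dots=x_k$ and $x_i=a_i$ for $i>k$. Also $s\lambda\in\partial F_k(x_1)$, which forces $x_1=v$. For $\lambda>W_{n-1}$, the same argument with $k=n$ and subgradients summing to $0$ gives the unique solution $(a_n,\dots,a_n)$.

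We have found $1+\sum_{k=1}^{n-1}(q-n+k)$ solutions. In order of increasing $\lambda$, consecutive ones differ in $x_1$: phase $k$ visits distinct values in $[-k,k]$, and the next phase starts at $a_{k+1}$.
\end{proof}

Lemmas~\ref{lem:upper} and~\ref{lem:lower} prove Theorem~\ref{thm:main}(c). Paths of this length require slopes of very different sizes, as the next result shows.

\begin{Prop}\label{prop:quantile}
Suppose that all slopes lie in $[-L,L]$ and that each breakpoint raises the slope by at least $\delta$. With $\kappa=L/\delta$, there are $O(\kappa n\log n)$ $\lambda$-breakpoints, and each variable changes $O(\kappa n)$ times. For quantile losses one can take $\kappa=1$.
\end{Prop}

\begin{proof}
By Corollary~\ref{cor:structure}, runs only merge. So at most $2n-1$ intervals $G$ are ever runs, each for an interval $J_G$ of values of $\lambda$. If $c_G=0$, the value of $G$ is constant on $J_G$. Otherwise it changes only when $c_G\lambda$ is a slope of $f_G$. These slopes are at least $\delta$ apart, so there are at most $1+2|J_G|/\delta$ such changes.

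A run with $c_G\ne0$ has $c_G\lambda$ as a subgradient of $f_G$, so $\lambda\le L|G|$. Runs at the same $\lambda$ are disjoint, whence
\[
\sum_{G:\,c_G\ne0}|J_G|\le\int_0^{Ln}\min\{n,\,Ln/\lambda\}\,d\lambda=Ln(1+\ln n).
\]
Over the runs containing one fixed index, the sum is at most $Ln$. It remains to add the $n-1$ fusing values and to note that $\kappa\ge1/2$.
\end{proof}

\subsection{FL}\label{sec:countFL}

We linearize all losses on one common grid $\epsilon\Z$. Round each box outward to this grid. On the rounded box define a convex piecewise linear $\tilde f_i$, whose slope on a grid cell is the secant slope of $f_i$ over the part of that cell in $[\ell_i,u_i]$. Let $\tilde x(\lambda)$ be the least optimal solution for these losses and boxes. This is the path of Theorem~\ref{thm:FL}. If feasibility is wanted, its values can be clipped to the original boxes on output, which does not increase the error.

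\begin{proof}[Proof of Theorem~\ref{thm:FL}(a)]
\emph{Accuracy.} Let $f_i^+$ be the right derivative of $f_i$, taken as $-\infty$ to the left of the box and $+\infty$ from its right end on. Suppose a second instance has losses $\hat f_i$ with $f_i^+\le\hat f_i^+$. Integration gives $\hat f_i(a\wedge b)+f_i(a\vee b)\le\hat f_i(a)+f_i(b)$ for $a,b$ in the respective boxes. The least optimal solutions $x$ and $\hat x$ therefore satisfy
\[
\hat\Phi_\lambda(\hat x\wedge x)+\Phi_\lambda(\hat x\vee x)\le\hat\Phi_\lambda(\hat x)+\Phi_\lambda(x).
\]
So $\hat x\wedge x$ is optimal for the second instance, and $\hat x\le x$. Now $f_i^+(v-\epsilon)\le\tilde f_i^+(v)\le f_i^+(v+\epsilon)$ for all $v$. Comparing with the two translates of FL gives $\|\tilde x(\lambda)-x^*(\lambda)\|_\infty\le\epsilon$.

\emph{Upper bound.} All coordinates of $\tilde x(\lambda)$ are on the grid, since otherwise a run could be lowered at no cost. So $\TV(\tilde x(\lambda))$ is a multiple of $\epsilon$. Over the rounded boxes, $\TV$ varies by at most $2n(U+2\epsilon)$. As in Section~\ref{sec:countPL}, it decreases strictly at each $\lambda$-breakpoint. Hence there are at most $2n(N+2)$ of them.

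\emph{Lower bound.} Take the instance of Lemma~\ref{lem:lower}. Move its breakpoints by the increasing affine map from $[-n,n]$ onto $[0,U]$, keeping the slopes. Add $\frac\eta2x^2$ to each loss, and impose the boxes $[0,U]$, which do not affect the solution. For small $\eta$ the path is unique and continuous, and by \eqref{eq:exact} its first coordinate visits the images of $a_1,\dots,a_n$ in order. It thus makes at least $\lfloor n/2\rfloor$ successive sweeps of length at least $U/2$. While an $\epsilon$-accurate path is constant, the exact first coordinate stays in a window of length $2\epsilon$. So each sweep forces at least $U/(4\epsilon)-1\ge U/(8\epsilon)$ changes, and a change is shared by at most two sweeps.
\end{proof}

\section{Algorithm to solve the path of solutions}\label{sec:alg}

\subsection{Base data structure}

Treat each of the $q$ breakpoints as an \emph{item} $e$, with position $a(e)$, owner $i(e)$ and slope increase $d(e)>0$. Order the items by position, breaking ties by owner, and write $\preceq$ for this order. With $w_i$ the first slope of $f_i$, define
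\[
P_k(e)=\sum_{i\le k}w_i+\sum_{e'\preceq e,\ i(e')\le k}d(e')\qquad(0\le k\le n).
\]
Then $P_r(e)-P_l(e)$ is a subgradient of $f_{(l,r]}$ at $a(e)$. It is also the slope of $f_{(l,r]}$ on the open interval between $a(e)$ and the position of the next item. We add sentinel items at $-\infty$ and $+\infty$ with no slope increase.

A \emph{search} is specified by indices $l\le j\le r$ and a predicate on items. The predicate must be false up to some point of the order and true afterwards, and computable in $O(1)$ time from $a(e),P_l(e),P_j(e),P_r(e)$. By convention it is false at $-\infty$ and true at $+\infty$. The search returns the first true item $e^+$, and the last false item $e^-$ with its three sums.

We use two known selection results. The median of $k$ items can be found in $O(k)$ time \cite{BFPRT73}. The $n$ smallest items in $n$ sorted arrays can be found in $O(n)$ time \cite{FJ82}. The tree in the next proof is that of \cite{GS09}, with prefix sums added.

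\begin{Lem}\label{lem:ds}
For every integer $1\le\beta\le n$, after $O(q\log(2n/\beta))$ preprocessing time, each search takes $O(\log q+\beta)$ time.
\end{Lem}

\begin{proof}
Repeatedly extract the $n$ smallest remaining items. This cuts the order into \emph{slabs} of $n$ items, the last possibly shorter, in $O(q)$ total time. List each slab by owner. For each slab store its last item $e$ under $\preceq$, all sums $P_k(e)$, and for each $k$ the number $p_k$ of its items with owner at most $k$. Store the sums at $-\infty$ as well. This takes $O(n)$ time per slab.

Build a binary tree on each slab. A node with more than $\beta$ items is split at its median into a lower and an upper half, both still listed by owner. Each node stores its last item under $\preceq$. For every prefix of its list it stores the sum of the $d(e)$ and, if the node is split, the number of items sent to the lower half. There are $O(\log(2n/\beta))$ levels, each built in $O(q)$ time over all slabs.

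A search first finds, by bisection, the first slab whose last item is true. If there is none, the answer is stored with the last slab. Otherwise the search descends that slab's tree. The invariant is that the current node contains $e^+$, and that for $k\in\{l,j,r\}$ we know:
\begin{itemize}
\item the item $e$ immediately preceding the node, and $P_k(e)$;
\item the number $p_k$ of the node's items with owner at most $k$.
\end{itemize}
One lookup at position $p_k$ gives the corresponding count $p_k'$ for the lower half. Adding that half's prefix sum at $p'_k$ to $P_k(e)$ gives $P_k$ at its last item. If the predicate is true there, we enter the lower half with counts $p'_k$. Otherwise we enter the upper half with counts $p_k-p'_k$ and the sums just computed. Each level costs $O(1)$. In a leaf we continue the same halving down to one item, computing medians and sums directly, in $O(\beta+\beta/2+\cdots)=O(\beta)$ time.
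\end{proof}

\subsection{Compute fusing $\lambda$ values}\label{sec:compute}

\begin{Lem}\label{lem:oracle}
The meeting time of two adjacent blocks can be computed with $O(1)$ searches and $O(1)$ further operations.
\end{Lem}

\begin{proof}
Let $G=(l,j]$ and $H=(j,r]$. We first show how to minimize $\psi=\alpha h_G+\alpha'h_H$ for $\alpha,\alpha'\ge0$, not both zero. Put
\[
\rho=\alpha|G|+\alpha'|H|,\qquad S(e)=\alpha\bigl(P_j(e)-P_l(e)\bigr)+\alpha'\bigl(P_r(e)-P_j(e)\bigr).
\]
The number $S(e)+\eta\rho\,a(e)$ is a subgradient of $\psi$ at $a(e)$ and is nondecreasing along the items. Search with the predicate that it is nonnegative. The minimizer lies in $[a(e^-),a(e^+)]$, and in the interior of this interval $\psi'(x)=S(e^-)+\eta\rho x$. So the minimizer is
\begin{equation}\label{eq:m}
m=\text{the point of }[a(e^-),a(e^+)]\text{ nearest to }-S(e^-)/(\eta\rho).
\end{equation}

If $c_G=c_H=0$, minimize $h_G$ and $h_H$ separately. The meeting time is the current time $t$ if the minimizers agree, and $+\infty$ otherwise. In all other cases take $(\alpha,\alpha')=(|c_H|,|c_G|)$. Two more searches, with predicates $a(e)\ge m$ and $a(e)>m$, give the left and right slopes of $f_G$ and $f_H$ at $m$. These determine the intervals $\partial h_G(m)$ and $\partial h_H(m)$, and Lemma~\ref{lem:meet} gives the meeting time.
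\end{proof}

The algorithm runs the merging process with a linked list of blocks and a heap.

\medskip
\noindent\textsf{find\_fusing\_values}$(\beta)$
\begin{enumerate}
\item Build the structure of Lemma~\ref{lem:ds}. Compute the signs $\sigma_j$ from the least minimizers of the $f_i$.
\item Set $t=0$. Insert each pair of adjacent singletons in the heap, keyed by its meeting time.
\item Repeat $n-1$ times:
\begin{enumerate}
\item Extract a pair $(l,j],(j,r]$ of minimum key, and set $t$ and $t_j$ to that key.
\item Merge the two blocks, and delete the at most two other pairs involving them.
\item Insert the at most two new adjacent pairs, keyed by their meeting times.
\end{enumerate}
\end{enumerate}
The keys of untouched pairs remain valid, because $t$ never exceeds them.

\paragraph{Eliminating $\eta$.}
No numerical value of $\eta$ is needed. By \eqref{eq:m}, $m$ is either an input position or of the form $A/\eta$. An endpoint of $\partial h_G(m)$ is a slope of $f_G$ plus $\eta|G|m$, so it has the form $A+B\eta$. A finite meeting time is either the current time or such an endpoint divided by $\pm1$ or $\pm2$, so it has that form too.

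Every comparison thus asks for the sign of an expression $A/\eta+B+C\eta$. We answer it by the sign of the first nonzero coefficient, in $O(1)$ time. There are finitely many comparisons, so this run agrees with the true run for all sufficiently small $\eta$. It returns $t_j=A_j+B_j\eta$. By Lemma~\ref{lem:process} and \eqref{eq:exact}, for every real $\lambda\ge0$,
\begin{equation}\label{eq:fused}
x^*_j(\lambda)=x^*_{j+1}(\lambda)\iff (A_j,B_j)\le(\lambda,0)\ \text{lexicographically}.
\end{equation}
In particular $\lambda_j=A_j$. No general position assumption has been made.

\paragraph{Running time.}
There are $O(n)$ searches and heap operations, so the total time is
\begin{equation}\label{eq:time}
O\bigl(q\log(2n/\beta)+n\log q+n\beta\bigr).
\end{equation}
Take $\beta=\min\{n,\lceil q/n\rceil\}$. Then $n\beta\le2q$ and $2n/\beta\le\max\{2,2n^2/q\}$. Moreover,
\[
n\log q=2n\log(q/n)+n\log(n^2/q)=O\bigl(q\log(2+n^2/q)\bigr).
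\]
This proves the upper bound in Theorem~\ref{thm:main}(b).

\subsection{Complete algorithm}

Run \textsf{find\_fusing\_values}$(1)$, which takes $O(q\log n)$ time by \eqref{eq:time}. Keep the search structure and the signs. Store the pairs $(A_j,B_j)$ at the leaves of a balanced tree, in order of $j$, with the lexicographic maximum of each subtree at its root.

Given $i$ and $\lambda$, use this tree to find the largest $l<i$ and the smallest $r\ge i$ whose pairs exceed $(\lambda,0)$. Take $l=0$ or $r=n$ if there is none. This costs $O(\log n)$. By \eqref{eq:fused}, the run containing $i$ is $(l,r]$. By Corollary~\ref{cor:structure}, its value is $a(e^+)$ for the search with predicate
\[
P_r(e)-P_l(e)\ \ge\ (\sigma_r-\sigma_l)\lambda .
\]
This search costs $O(\log q)$, which proves Theorem~\ref{thm:main}(a). Repeating the query from left to right gives a whole solution with $k$ runs in $O(k\log q)$ time.

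\subsection{Optimality}

We now prove the lower bound in Theorem~\ref{thm:main}(b). The fusing values will encode the ranks of many breakpoints among the integers. We then count outcomes, as Har-Peled and Muthukrishnan \cite{HM08} do for range medians.

\paragraph{The instances.}
Let $k=\lfloor n/2\rfloor-1$, $p=n-k$ and $Q=q-k-2$. Set
\[
f_1(x)=f_p(x)=2|x|,\qquad f_{p+s}(x)=|x-s|\ \ (1\le s<k),\qquad f_n(x)=(k+4)|x-k|.
\]
Distribute the $Q$ terms $2^{-e}|x-b_e|$, $e=1,\dots,Q$, as evenly as possible among $f_2,\dots,f_{p-1}$, in a fixed way. Let $D$ be the sum of these terms. The variable inputs are the numbers $b_e\in(0,k)\setminus\Z$, increasing within each function.

\paragraph{Their fusing values.}
At $\lambda=1$, the vector $(0,\dots,0,1,2,\dots,k)$ has the certificate
\[
z_1=0,\qquad z_j=\sum_{i=2}^jf_i'(0)\in(-1,0)\ \ (1<j<p),\qquad z_j=1\ \ (p\le j<n).
\]
It is the only optimal solution, since $|z_j|<1$ for $j<p$ and $z_i-z_{i-1}$ is interior to $\partial f_i(x_i)$ for $i\ge p$. By Corollary~\ref{cor:structure}, for all $\lambda\ge1$,
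\[
v:=x^*_1=\dots=x^*_p\le x^*_{p+1}\le\dots\le x^*_n .
\]
On such vectors the penalty is $\lambda(x_n-v)$. For $1\le\lambda<k+4$, the best choice given $v$ is therefore $x_{p+s}=\max\{v,s\}$. So $v$ is the least minimizer of the convex function
\[
4|v|+D(v)+\sum_{s=1}^{k-1}(v-s)_++(k+4)(v-k)_++\lambda(k-v)_+ .
\]
Edge $p+s-1$ is fused exactly when $v\ge s$, that is, when the left derivative of this function at $s$ is negative. Hence
\[
\lambda_{p+s-1}=s+3+\sum_{e=1}^Q2^{-e}\operatorname{sign}(s-b_e)\qquad(1\le s\le k).
\]
These $k$ numbers determine all the signs. They thus determine, and are determined by, the unit interval in which each $b_e$ lies.

\paragraph{Counting.}
Each feasible assignment of the $b_e$ to unit intervals is an open set of inputs, which we call a cell. The number of cells is
\[
C=\prod_{i=2}^{p-1}\binom{q_i+k-1}{q_i}\ \ge\ \prod_{i=2}^{p-1}\Bigl(1+\frac{k-1}{q_i}\Bigr)^{q_i}
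\ \ge\ \Bigl(1+\frac{n^2}{42q}\Bigr)^{q/3}.
\]
Here we used $Q\ge q/3$, $q_i\le6q/n$ and $k-1\ge n/7$, all valid for $n\ge6$. For $q\le n^2$ this gives $\log C=\Omega(q\log(2+n^2/q))$.

An algorithm making at most $T$ comparisons unfolds into a tree with at most $3^T$ leaves, whose tests and outputs are rational functions of $b$. In each cell choose a point at which no test vanishes unless it vanishes identically. A neighborhood of this point reaches one leaf. The $k$ outputs above are constant on that neighborhood, so at that leaf they are constant rational functions. Different cells therefore give different leaves, and $T\ge\log_3C$. This completes the proof of Theorem~\ref{thm:main}. \qed

\subsection{FL}

\begin{proof}[Proof of Theorem~\ref{thm:FL}(b)]
Extend each $\tilde f_i$ of Section~\ref{sec:countFL} beyond its box with slopes $-M$ and $M$. Suppose $M$ exceeds $2\lambda$ and all other slopes in absolute value. Then the extension is convex, and moving a variable back into its box strictly lowers the objective. So the optimal set is unchanged.

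We keep $M$ symbolic, and take $\eta$ small after $M$ is chosen. The coefficients $A,B,C$ in Section~\ref{sec:compute} become affine in $M$, and their signs for large $M$ are found in $O(1)$ time. Then \eqref{eq:fused} and the query procedure hold for every fixed real $\lambda$. A value $A_j$ that grows with $M$ means that edge $j$ never fuses. Since $q=O(nN)$, Theorem~\ref{thm:main}(a) gives the first claim.

For the second claim, we never build the $\tilde f_i$ or the search structure. A one-sided slope of $\tilde f_i$ at a grid point costs at most two evaluations of $f_i$. So a one-sided derivative of any function minimized in Lemma~\ref{lem:oracle} or in a query costs $O(n)$. Bisect first over the $2n$ sorted box ends. Two consecutive ends are either at most $(N+2)\epsilon$ apart or have no breakpoint between them. In the former case continue the bisection over the grid. After $O(\log(nN))$ steps we have an interval that contains the desired minimizer and has no breakpoint in its interior. We then finish as in \eqref{eq:m}, or, for a query, by testing the endpoints. The signs $\sigma_j$ are found in the same way. Each meeting time and each query thus costs $O(n\log(nN))$, and there are $O(n)$ meeting times. Only the signs, the sorted box ends and the tree of the $t_j$ are kept.
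\end{proof}

\section{Conclusions}\label{sec:concl}

The solution of PL-FL changes at most $(n-1)q-\binom n2$ times, and this bound is attained. The path is nevertheless determined by $n-1$ merges, each of which is located by a minimization in one variable. As a result, the whole path can be represented within the $O(q\log n)$ time that the algorithm of \cite{HL17} spends on a single $\lambda$, and the fusing values can be found in optimal time.

For general convex losses, $\Theta(nU/\epsilon)$ is the worst-case number of pieces in a piecewise constant $\epsilon$-accurate path. We do not know whether the time $O(n^2\log(nN))$ for its fusing values is optimal. Our method relies on equal edge weights, through \eqref{eq:signs} and Lemma~\ref{lem:process}, and does not cover unequal ones.

\begin{thebibliography}{99}\small

\bibitem{BFR18} J. Bento, R. Furmaniak and S. Ray. On the complexity of the weighted fused lasso. arXiv:1801.04987, 2018.

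\bibitem{BFPRT73} M. Blum, R. W. Floyd, V. Pratt, R. L. Rivest and R. E. Tarjan. Time bounds for selection. \emph{J. Comput. Syst. Sci.} 7:448--461, 1973.

\bibitem{CFFI25} R. Cristoferi, R. Ferreira, I. Fonseca and J. A. Iglesias. Monotonicity of the jump set and jump amplitudes in one-dimensional TV denoising. arXiv:2502.11714, 2025.

\bibitem{EdM05} P. H. C. Eilers and R. X. de Menezes. Quantile smoothing of array CGH data. \emph{Bioinformatics} 21(7), 2005.

\bibitem{FJ82} G. N. Frederickson and D. B. Johnson. The complexity of selection and ranking in $X+Y$ and matrices with sorted columns. \emph{J. Comput. Syst. Sci.} 24(2):197--208, 1982.

\bibitem{FHHT07} J. Friedman, T. Hastie, H. H\"ofling and R. Tibshirani. Pathwise coordinate optimization. \emph{Ann. Appl. Stat.} 1(2), 2007.

\bibitem{GS09} B. Gfeller and P. Sanders. Towards optimal range medians. arXiv:0901.1761, 2009.

\bibitem{HM08} S. Har-Peled and S. Muthukrishnan. Range medians. In \emph{ESA}, LNCS 5193, pages 503--514, 2008.

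\bibitem{HL17} D. S. Hochbaum and C. Lu. A faster algorithm solving a generalization of isotonic median regression and a class of fused lasso problems. \emph{SIAM J. Optim.} 27(4), 2017.

\bibitem{H10} H. Hoefling. A path algorithm for the fused lasso signal approximator. \emph{J. Comput. Graph. Stat.} 19(4), 2010.

\bibitem{KPR16} V. Kolmogorov, T. Pock and M. Rolinek. Total variation on a tree. \emph{SIAM J. Imaging Sci.} 9(2), 2016.

\bibitem{Lu20} C. Lu. Structure and algorithm for path of solutions to a class of fused lasso problems. arXiv:2005.06100, 2020.

\bibitem{MM79} O. L. Mangasarian and R. R. Meyer. Nonlinear perturbation of linear programs. \emph{SIAM J. Control Optim.} 17(6), 1979.

\bibitem{NLH24} T. Nitayanont, C. Lu and D. S. Hochbaum. Path of solutions for fused lasso problems. In \emph{ICPRAM}, 2024.

\bibitem{SWU16} M. Storath, A. Weinmann and M. Unser. Exact algorithms for $L^1$-TV regularization of real-valued or circle-valued signals. \emph{SIAM J. Sci. Comput.} 38(1), 2016.

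\bibitem{TT11} R. J. Tibshirani and J. Taylor. The solution path of the generalized lasso. \emph{Ann. Statist.} 39(3):1335--1371, 2011.

\end{thebibliography}
\end{document}
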